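\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Nearly Optimal Constant-Factor Evolutionary Algorithm for\\
the Influence Threshold Problem with Seeds of Bounded Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Influence Threshold Problem asks for a cheapest seed set whose expected spread
in the independent cascade model is at least $\tau$. It is a principal application of
Minimum Cost Submodular Cover, and the standard guarantees, greedy or evolutionary,
lose a factor $\ln(1/\epsilon)$ in cost in order to reach $(1-\epsilon)\tau$.
This paper removes both the logarithm and the shortfall when the seeds of an optimal solution
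have bounded \emph{strength}. A user has strength at most $D$ if, with probability at least
$e^{-D}$, none of its outgoing arcs is live, and the same holds for its incoming arcs.
For every constant $D$ and arbitrary costs, an evolutionary algorithm that makes polynomially
many evaluations of the spread finds, with probability at least $4/5$, an exactly feasible
solution within a factor $D+5$ of the optimum. The ratio is optimal up to the additive constant:
for every $D>1$, every constant ratio below $D$ is NP-hard, even with unit costs.
In contrast, the greedy algorithm has ratio $\Omega(\log\log n)$ on networks of $n$ users
whose optimal seeds have strength at most $1$.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Let $G=(V,E)$ be a directed network on $n$ users, without loops. In the independent cascade
model \cite{kempe}, each arc $(u,v)$ is \emph{live} independently with probability $p_{uv}$, and a
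seed set $X$ activates every user that it reaches along live arcs, including the seeds themselves.
The expected number $f(X)$ of active users is monotone and submodular.
An undirected edge is equivalent to two opposite arcs.
The subject of this paper is the following special case of Minimum Cost Submodular Cover (MCSC).

\begin{problem}[Influence Threshold (IT)]
Given costs $c(u)>0$ and a threshold $\tau\in[1,n]$, find a set $X\subseteq V$ with
$f(X)\geq\tau$ that minimizes $c(X)=\sum_{u\in X}c(u)$.
\end{problem}

Both the greedy algorithm \cite{goyal} and the evolutionary algorithm EASC of
Crawford \cite{crawford} reach benefit $(1-\epsilon)\tau$ at a cost of at most
$\ln(1/\epsilon)+1$ times the optimum. The purpose of EASC is to spend extra running time
on improving the greedy solution, and in experiments on IT it does so. Its guarantee, however,
is the same as that of the greedy algorithm, and becomes vacuous as the shortfall $\epsilon$ tends to zero.
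This raises two questions. Can the threshold be met exactly with a constant ratio? And can
an evolutionary algorithm have a better guarantee than the greedy algorithm?

Some assumption is needed, since arcs of probability one encode set cover \cite{feige}.
But that encoding relies on seeds that never fail, whereas the experiments in \cite{crawford}
use probabilities between $0.013$ and $0.07$. The following parameter measures the difference.
Let $J_{uv}=-\ln(1-p_{uv})$, with $J_{uv}=0$ if there is no arc, and define the \emph{strength} of a user $u$ by
\[
  D(u)=\max\Big\{\sum_{v}J_{uv},\ \sum_{v}J_{vu}\Big\}.
\]
All arcs leaving $u$ are dead with probability at least $e^{-D(u)}$, and likewise all arcs
entering $u$. For small probabilities, $D(u)$ is about the expected number of live arcs leaving or entering $u$,
whichever is larger. With a uniform small probability $p$ and degrees at most $\Delta$, it is at most about $p\Delta$.
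Bounded strength does not limit the size of a cascade: as soon as strengths may exceed $1$, one seed can
activate a constant fraction of the network.

\subsection{Contributions}
The best polynomial-time ratio for IT with strengths at most $D$ is determined up to an
additive constant.
\begin{enumerate}[i.]
\item An evolutionary algorithm, EAIT (Algorithm \ref{alg:eait}), is given. If the seeds of some
optimal solution have strength at most a constant $D$, then EAIT makes polynomially many evaluations of $f$ and,
with probability at least $4/5$, finds a set with $f(A)\geq\tau$ whose cost is at most $D+5$ times the optimum
(Theorem \ref{theorem:main}). The costs and the strengths of all other users are arbitrary.
\item For every $D>1$, it is NP-hard to obtain any constant ratio below $D$. This holds with unit costs, with all
users of strength at most $D$, and with a small constant shortfall allowed (Theorem \ref{theorem:hard}).
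\item The greedy algorithm has ratio $\Omega(\log\log n)$ on instances whose optimal seeds have
strength at most $1$ (Theorem \ref{theorem:greedy}). The guarantee of EAIT on this class is $6$.
\end{enumerate}
To the author's knowledge, (i) is the first ratio for IT on networks of bounded strength that is independent of both $n$
and the shortfall. The main new tool is Lemma \ref{lemma:key}, an inequality that compares
a randomized seeding with an arbitrary seed set and has no error term.

The results do not extend to general MCSC, and no new guarantee is claimed for EASC itself.
If the optimal seeds have strength of order $\ln n$, the ratio in (i) is again logarithmic.
The polynomial in the running time is large and has not been optimized.

\paragraph{Organization.}
Section \ref{section:related} reviews earlier work, and Section \ref{section:algorithm} defines EAIT.
Its guarantee is proven in Section \ref{section:approximation}, and the two lower bounds in
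Section \ref{section:lower}. The lemmas are proven in the Appendix.

\paragraph{Notation.}
A set $X$ is \emph{feasible} if $f(X)\geq\tau$. For a vector $h$ indexed by some of the users,
$h(X)$ is the sum of its entries over $X$, where missing entries count as zero.
The partial derivative in $h_u$ is written $\partial_u$.
The random set of users with a live path to $v$, including $v$, is denoted by $R_v$. Thus
$f(X)=\sum_v\Pr[R_v\cap X\neq\emptyset]$ \cite{borgs}.

\subsection{Related Work}
\label{section:related}
Wolsey \cite{wolsey} proved logarithmic ratios for the greedy algorithm on MCSC.
Goyal et al.\ \cite{goyal} gave the bicriteria ratio above for IT, and faster bicriteria
algorithms appear in \cite{kuhnle,chen}. For general monotone submodular functions the factor
$\ln(1/\epsilon)$ cannot be improved; see Feldman and Kuhnle \cite{feldman}.
Evolutionary algorithms for MCSC were analyzed by Qian et al.\ \cite{qian}, Crawford \cite{crawford},
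and Zhang et al.\ \cite{zhang}. These analyses track the steps of the greedy algorithm and recover
its guarantees. EAIT borrows from EASC the population with one solution per bin,
but by Theorem \ref{theorem:greedy} its analysis has to take another route.

For influence maximization, Khanna and Lucier \cite{khanna} showed that the greedy algorithm beats
$1-1/e$ by a small constant on undirected networks. Better ratios are also known for functions of
bounded curvature \cite{conforti,sviridenko}. Bounded strength does not imply bounded curvature:
in the networks of Theorem \ref{theorem:hard}, the value of a single user tends to infinity, while its
gain on top of all other users is at most $1$.

EAIT seeds each user $u$ with a probability of the form $1-e^{-h_u}$. This device is due to Dughmi,
Roughgarden and Yan \cite{dughmi}. The closest results in spirit are those on concave coverage
\cite{dudycz,barman}, where Poisson comparisons give ratios better than $1-1/e$ when covering a point again still has value.
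There the sets act on the points separately. In a cascade, a seed may also relay or duplicate the influence of
other seeds, and Lemma \ref{lemma:key} controls this interaction.
The final rounding is pipage rounding \cite{ageev,calinescu}.

\section{Evolutionary Algorithm for IT (EAIT)}
\label{section:algorithm}

\begin{algorithm}[tb]
\caption{Evolutionary Algorithm for IT (EAIT)}
\label{alg:eait}
\begin{algorithmic}
\STATE {\bfseries Input:} a value oracle for $f$, the costs $c$, and an accuracy $\xi\in(0,1]$.
\STATE $\mathcal{A}=\emptyset$
\FOR{each $\gamma\in\{c(u):u\in V\}$}
  \STATE $Z=\{u: c(u)\leq\gamma/(4n)\}$, \quad $U=\{u:\gamma/(4n)<c(u)\leq\gamma\}$
  \STATE Draw the scenarios that define $\prec$, and let $\mathcal{B}$ contain only the zero vector
  \FOR{$T$ iterations}
    \STATE Choose $x\in\mathcal{B}$ uniformly at random, and let $x'=\texttt{mutate}(x)$
    \IF{$\texttt{bin}(x')\leq M$, and that bin is empty or holds some $y\prec x'$}
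      \STATE Make $x'$ the only member of $\mathcal{B}$ in its bin
    \ENDIF
  \ENDFOR
  \FOR{each $x\in\mathcal{B}$, repeated $\lceil 4n/\xi\rceil$ times}
    \STATE $X=\texttt{round}(x)$
    \STATE Add $X\cup\{u\}$ to $\mathcal{A}$, where $u\in U$ maximizes $f(X\cup\{u\})$
  \ENDFOR
\ENDFOR
\RETURN $\mathcal{A}$
\end{algorithmic}
\end{algorithm}

EAIT evolves randomized seedings and converts them into seed sets at the end. It tries each value
$\gamma$ for the largest cost of an optimal seed. Users that cost more than $\gamma$ are never seeded,
the very cheap users in $Z$ are always seeded, and the search concerns the remaining set $U$.
The output is a pool $\mathcal{A}$ of seed sets, from which the cheapest one of sufficient benefit is taken.
The parameters are
\begin{gather*}
  \delta=\frac{\xi^2}{5000\,n^5},\qquad \eta=n^3\delta^2,\qquad
  M=\Big\lceil\frac{16n^2}{\xi\delta}\Big\rceil,\\
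  N=\big\lceil (n/\eta)^2\,(n\ln(M+1)+2)\big\rceil,\qquad
  T=\big\lceil 10(M+1)^2(n+1)^2(n/\eta+1)\big\rceil .
\end{gather*}
All of $M$, $N$ and $T$ are polynomial in $n$ and $1/\xi$, and none depends on the costs.

\subsection{The Bin Function}
An individual is a vector $x\in\mathbb{Z}_{\geq0}^U$, viewed as a placement of \emph{tokens} on users.
Each token is worth $\delta\gamma$ units of cost, and $x$ gives user $u$ the \emph{intensity}
$h_u=\delta\gamma x_u/c(u)$. The bin of $x$ is its number of tokens,
$\texttt{bin}(x)=\sum_u x_u$. The population $\mathcal{B}$ has at most one individual in each of the bins $0,\dots,M$.

\subsection{Comparison Operator $\prec$}
For $h\in\mathbb{R}_{\geq0}^U$, let $X(h)$ be the random set that contains $Z$, and contains each $u\in U$
independently with probability $1-e^{-h_u}$. Let
\[
  F(h)=\E f(X(h)).
\]
A \emph{scenario} assigns to each $u\in U$ an independent exponential variable $\sigma_u$ of mean $1$,
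and realizes $X(h)$ as $Z\cup\{u:\sigma_u\leq h_u\}$. For each $\gamma$, EAIT draws $N$ independent scenarios once.
The fitness $\phi(x)$ is the average of $f(X(h))$ over these scenarios, rounded down to a multiple of $\eta$.
For two individuals in the same bin, $y\prec x$ means $\phi(y)<\phi(x)$.

\subsection{Mutation and Rounding}
To mutate $x$, choose $a$ and $b$ independently and uniformly from $U\cup\{\bot\}$. If $a$ is a user that holds a
token, remove one token from it. If $b$ is a user, add one token to it.

To round $x$, start from $y_u=1-e^{-h_u}$ for $u\in U$. While two coordinates $u,w$ are fractional,
consider the maximal segment in $[0,1]^U$ through $y$ in the direction $e_u/c(u)-e_w/c(w)$.
Move to one of its endpoints at random, so that the expected move is zero. At most one fractional coordinate
remains at the end, and $\texttt{round}(x)=Z\cup\{u:y_u>0\}$.

\section{Approximation Results}
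\label{section:approximation}

\begin{theorem}
\label{theorem:main}
Let $O$ be any feasible set of an instance of IT whose members have finite strength, and let $\xi\in(0,1]$.
EAIT makes a number of evaluations of $f$ that is polynomial in $n$ and $1/\xi$. With probability at least $4/5$, its
pool contains a set $A$ such that
\[
  f(A)\geq\tau-\xi\qquad\text{and}\qquad c(A)\leq\sum_{o\in O}\big(D(o)+5\big)\,c(o).
\]
If $\xi\leq e^{-D(o)}$ for every $o\in O$, then this set also satisfies $f(A)\geq\tau$.
\end{theorem}

If the seeds of an optimal solution have strength at most $D$, the choice $\xi=e^{-D}$ gives an exactly
feasible $(D+5)$-approximation. Only the running time depends on the largest strength; the ratio depends
on the cost-weighted average strength.

Three lemmas are needed. In each of them, $Z$ and $U$ are disjoint sets of users. The first collects
elementary properties of $F$, and the third is the usual guarantee of pipage rounding. The second is new.

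\begin{lemma}
\label{lemma:basic}
For all $h\in\mathbb{R}^U_{\geq0}$, all $u,w\in U$ and all $O\subseteq U$:
\begin{enumerate}[(a)]
\item $0\leq\partial_uF(h)\leq n$ and $|\partial_u\partial_wF(h)|\leq n$;
\item $\sum_{a\in U}h_a\,\partial_aF(h)\leq n$;
\item $f(O\cup Z)-F(h)\leq\sum_{o\in O}\partial_oF(h)$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lemma:key}
Let $O\subseteq U$ consist of users of finite strength, and let $\alpha_o=D(o)+1+\ln 2$.
For all $h\in\mathbb{R}^U_{\geq0}$,
\[
  f(O\cup Z)-F(h)\ \leq\ \sum_{o\in O}\alpha_o\,\partial_oF(h)\ -\sum_{u\in U\setminus O}h_u\,\partial_uF(h).
\]
\end{lemma}

\begin{lemma}
\label{lemma:round}
Let $x$ have intensities $h$, and let $X=\texttt{round}(x)$. Then $\E f(X)\geq F(h)$, and always
$c(X)\leq c(Z)+\gamma+\sum_{u\in U}(1-e^{-h_u})c(u)$.
\end{lemma}

Lemma \ref{lemma:basic}(c) is the inequality behind the analysis of the greedy algorithm. It shows that the deficit
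decays exponentially, but never that it vanishes. At the price of the factors $\alpha_o$, Lemma \ref{lemma:key} subtracts
a credit for all intensity spent outside of $O$. At a local optimum, this credit cancels the whole deficit once enough has been spent.

\begin{proof}[Proof of Theorem \ref{theorem:main}]
The bound on the number of evaluations follows from the choice of parameters.
Consider the pass with $\gamma=\max_{o\in O}c(o)$, and scale the costs so that $\gamma=1$. Then
$1/(4n)<c(u)\leq1$ for $u\in U$, and $c(Z)\leq1/4$. Let $O'=O\setminus Z$. Then $O'\subseteq U$ and $f(O'\cup Z)\geq\tau$.

\paragraph{Part One.}
Call $\mathcal{B}$ \emph{stable} if no outcome of an iteration can change it.
The first step is to show that the fitness is accurate and that $\mathcal{B}$ becomes stable.

There are at most $(M+1)^n$ individuals in bins $0,\dots,M$. By Hoeffding's inequality and a union bound,
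the scenario average of every one of them is within $\eta$ of its value of $F$, except with probability
at most $2(M+1)^n\exp(-2N\eta^2/n^2)\leq2e^{-4}<0.04$.

The fitness takes at most $n/\eta+1$ values, so $\mathcal{B}$ changes at most $(M+1)(n/\eta+1)$ times.
While $\mathcal{B}$ is not stable, an iteration changes it with probability at least $1/((M+1)(n+1)^2)$.
By Markov's inequality, $\mathcal{B}$ is stable after $T$ iterations except with probability at most $0.1$.

Assume from now on that neither failure occurs. Every bin is occupied, because a mutation can add a token. Let $h^m$ be the
intensity vector of the individual in bin $m$. If a mutant of a member of $\mathcal{B}$ lies in bin $m$ and has intensities $h'$, then
\begin{equation}
\label{eq:stable}
  F(h')\leq F(h^m)+3\eta .
\end{equation}

\paragraph{Part Two.}
Next, the users that hold tokens are shown to have nearly maximal gain per unit cost. Fix a bin $m$, write $h=h^m$, and let
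\[
  \lambda=\max_{b\in U}\frac{\partial_bF(h)}{c(b)}\geq0,\qquad \zeta=35n^3\delta .
\]
Suppose that $h_a>0$, and move one token from $a$ to a user $b$ that attains the maximum. This changes $h$ by at most
$8n\delta$ in the $\ell_1$ norm. By Lemma \ref{lemma:basic}(a) and Taylor's theorem, $F$ increases by at least
$\delta(\lambda-\partial_aF(h)/c(a))-32n^3\delta^2$. Since $\eta=n^3\delta^2$, inequality \eqref{eq:stable} gives
\begin{equation}
\label{eq:kkt}
  \partial_aF(h)\geq(\lambda-\zeta)\,c(a)\qquad\text{whenever }h_a>0 .
\end{equation}

\paragraph{Part Three.}
Let $\Gamma=\sum_{o\in O'}\alpha_oc(o)$ and $C_m=\sum_{u\in U\setminus O'}h^m_u\,c(u)$. It is now shown that some bin $m$ satisfies
\begin{equation}
\label{eq:goodbin}
  F(h^m)\geq\tau-\xi/4\qquad\text{and}\qquad C_m\leq\Gamma .
\end{equation}
Call bin $m$ \emph{deficient} if $F(h^m)\leq\tau-\xi/8$. For a deficient bin, Lemma \ref{lemma:key} and \eqref{eq:kkt} give
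\[
  \xi/8\ \leq\ \lambda\Gamma-(\lambda-\zeta)C_m\ =\ \lambda(\Gamma-C_m)+\zeta C_m .
\]
Here $C_m\leq M\delta\leq17n^2/\xi$, so $\zeta C_m\leq595n^5\delta/\xi<\xi/8$. Hence $\lambda(\Gamma-C_m)>0$, and
every deficient bin has $C_m\leq\Gamma$.

The last bin is not deficient. Indeed, for $m=M$, Lemma \ref{lemma:basic}(b) and \eqref{eq:kkt} give
$(\lambda-\zeta)M\delta\leq n$, and then Lemma \ref{lemma:basic}(c) gives
\[
  \tau-F(h^M)\leq\lambda n\leq\frac{n^2}{M\delta}+n\zeta<\frac{\xi}{8}.
\]

If no bin is deficient, then $m=0$ satisfies \eqref{eq:goodbin}. Otherwise let $m<M$ be the highest deficient bin.
Removing one token from the individual in bin $m+1$ lowers $F$ by at most $4n^2\delta$. By \eqref{eq:stable},
\[
  F(h^m)\geq F(h^{m+1})-4n^2\delta-3\eta\geq\tau-\xi/4 ,
\]
so this bin satisfies \eqref{eq:goodbin}.

\paragraph{Part Four.}
Let $X$ be a rounding of the individual in a bin that satisfies \eqref{eq:goodbin}. Apply Lemma \ref{lemma:round}, using
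$1-e^{-h_u}\leq1$ on $O'$ and $1-e^{-h_u}\leq h_u$ elsewhere. This gives
\begin{equation}
\label{eq:cost}
  c(X)\leq\frac54+c(O')+\Gamma\leq\frac54+\sum_{o\in O}\big(D(o)+2+\ln2\big)c(o).
\end{equation}
Also $\E f(X)\geq\tau-\xi/4$ and $f(X)\leq n$, so $f(X)\geq\tau-\xi$ with probability at least $3\xi/(4n)$.
Some one of the $\lceil4n/\xi\rceil$ roundings therefore has $f(X)\geq\tau-\xi$, except with probability at most $e^{-3}<0.05$.
The three failure probabilities sum to less than $1/5$.

\paragraph{Part Five.}
Let $A$ be the set that EAIT adds to the pool for such an $X$. Then $f(A)\geq\tau-\xi$ and $c(A)\leq c(X)+1$.
Since $c(O)\geq1$ and $9/4+2+\ln2<5$, the bound on $c(A)$ follows from \eqref{eq:cost}.

Finally, suppose that $\xi\leq e^{-D(o)}$ for all $o\in O$. If $O\subseteq X$, then $A$ is feasible. Otherwise pick
$o\in O\setminus X$, which lies in $U$. With probability at least $e^{-D(o)}$ all arcs entering $o$ are dead, and then $X$
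does not activate $o$. Hence $f(A)\geq f(X\cup\{o\})\geq f(X)+e^{-D(o)}\geq\tau$.
\end{proof}

The oracle can be replaced by simulation when the network is given. Let each scenario also carry an independent set of live arcs,
and count the users reached in place of evaluating $f$. The counts are unbiased and lie in $[0,n]$, so Parts One to Four are unchanged.
Now estimate $f$ to within $\xi$ on all rounded sets by sampling, and take the cheapest one whose estimate is at least $\tau-2\xi$.
It has benefit at least $\tau-3\xi$ and obeys \eqref{eq:cost}. If costs are equal, all strengths are at most $D$, and $\xi=e^{-D}/3$,
then this set either is $V$ or becomes feasible when any further user is added.
Thus, on the class of instances in Theorem \ref{theorem:hard} below, the ratio $D+5$ is attained in randomized polynomial time
without an oracle.

\section{Lower Bounds}
\label{section:lower}

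\subsection{Hardness of Approximation}

\begin{theorem}
\label{theorem:hard}
For all constants $1\leq\rho<D$ there is an $\epsilon>0$ for which the following task is NP-hard.
Given a network in which every user has strength at most $D$, a threshold $\tau$ and an integer $k$, distinguish the case
that some set of $k$ users has $f(X)\geq\tau$ from the case that every set of at most $\rho k$ users has $f(X)<(1-\epsilon)\tau$.
\end{theorem}

Two published results are used.
\begin{enumerate}[(A)]
\item (Feige \cite{feige}, in the form used by Feige, Lov\'asz and Tetali \cite{flt}.)
For all constants $\rho,\beta>0$, given a set system and an integer $k$, it is NP-hard to distinguish two cases.
In the \emph{yes} case, $k$ sets cover all points. In the \emph{no} case, for every $j\leq\rho k$, any $j$ sets cover at most a fraction
$1-(1-1/k)^j+\beta$ of the points.
\item (Erd\H{o}s and R\'enyi \cite{erdos}.) Let $d>1$, and let $\theta\in(0,1)$ solve $1-\theta=e^{-d\theta}$. With probability $1-o(1)$ as $L\to\infty$,
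the random graph $G(L,d/L)$ has one component with $(\theta+o(1))L$ vertices, and all its other components have $O(\log L)$ vertices.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{theorem:hard}]
Fix a rational $d$ with $\rho<d<D$, and let $\theta$ be as in (B). Since $1-e^{-\rho\theta}<\theta$, there is a $\beta>0$ with
\begin{equation}
\label{eq:gap}
  \theta(1-e^{-\rho\theta})+(1+\rho)\beta<\theta^2 .
\end{equation}
Take an instance of (A). Instances with bounded $k$ can be solved by enumeration, so $k$ may be assumed large, and $o(1)$ refers to $k\to\infty$.
By copying all points equally often, assume that there are $r\geq k/\beta$ points. Let $s\geq k$ be the total number of sets and points, and let $L=s^{10}$.

Create a \emph{community} of $L$ users for each set and for each point. Inside a community, every ordered pair is an arc of probability $d/L$.
If a set contains a point, join every user of the set's community to every user of the point's community by an arc of probability $L^{-3/2}$.
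Every strength is at most $d+o(1)+2sL^{-1/2}$, which is at most $D$ for large $k$.

Within one community, the set reached from a given set $B$ of users has the same law as the union of the components of $G(L,d/L)$ that meet $B$.
This holds because a search from $B$ needs to examine each unordered pair in only one direction.
Call a seed \emph{successful} if it reaches more than $L^{1/4}$ users inside its own community. By (B), this has probability $\theta+o(1)$.

\emph{The yes case.} Seed one user in the community of each of the $k$ covering sets. Fix a point and a chosen set that contains it.
With probability $\theta-o(1)$, the seed of that set reaches at least $\theta L/2$ users of its community.
Each user of the point's community then receives a live arc from them independently with probability $\Omega(L^{-1/2})$.
By (B), with probability $1-o(1)$ these recipients reach $(\theta-o(1))L$ users. Hence $f(X)\geq(\theta^2-o(1))rL$.

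\emph{The no case.} Let $|X|\leq\rho k$. The communities that contain a seed have at most $\rho kL\leq\rho\beta rL$ users in total, and a set community
without a seed stays inactive. Consider a point community without a seed. Let $B$ be the set of its users that receive a live arc from an
active user of a set community. This set is independent of the arcs inside the point community, and $\E|B|\leq\rho kL^{1/2}$.
By (B), the expected number of active users in the community is at most
\[
  \theta L\Pr[B\neq\emptyset]+L^{1/4}\,\E|B|+o(L)=\theta L\Pr[B\neq\emptyset]+o(L).
\]
Call the point \emph{exposed} if it lies in a set whose community has a successful seed. If it is not exposed, at most $\rho kL^{1/4}$ active users
in set communities have arcs into its community. Therefore
\[
  \Pr[B\neq\emptyset]\leq\Pr[\text{the point is exposed}]+\rho kL^{-1/4},
\]
and the last term is $o(1)$. The number $j$ of sets with a successful seed satisfies $j\leq\rho k$ and $\E j\leq(\theta+o(1))\rho k$.
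By (A) and the concavity of $1-(1-1/k)^j$ in $j$, the expected fraction of exposed points is at most $1-e^{-\rho\theta}+\beta+o(1)$. Altogether,
\[
  f(X)\leq\big(\theta(1-e^{-\rho\theta})+(1+\rho)\beta+o(1)\big)rL .
\]
Choose $\tau/(rL)$ to be a rational constant strictly between the two sides of \eqref{eq:gap}. The claim follows for a sufficiently small constant $\epsilon$.
\end{proof}

\subsection{The Greedy Algorithm}
Let $f_\tau=\min\{f,\tau\}$. The greedy algorithm \cite{wolsey} starts from $X=\emptyset$ and, until $X$ is feasible, adds a user $u$ that maximizes
$(f_\tau(X\cup\{u\})-f_\tau(X))/c(u)$.

\begin{theorem}
\label{theorem:greedy}
There are arbitrarily large instances of IT in which every optimal seed has strength at most $1$, and on which
the greedy solution costs $\Omega(\log\log n)$ times the optimum, however ties are broken.
\end{theorem}

\begin{proof}
Fix $m\geq2$. For $1\leq i\leq m$ let $y_i=2^i\ln(6m)$, and let $k=\lceil4y_m\rceil$ and $W_i=ke^{y_i}$, which is an integer.
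The network has \emph{targets} $t_1,\dots,t_m$, and $t_i$ has arcs of probability one to $W_i-1$ private followers.
For each $i$ there are also $mk$ users of \emph{type} $i$. Such a user $u$ has no incoming arcs, and has an arc to each $t_l$ with $l\geq i$, where
\[
  J_{ut_l}=\Big(1+\frac{i-1}{m}\Big)\frac{y_l}{k}.
\]
These users have cost $1$ and strength at most $4y_m/k\leq1$. Targets and followers cost $n+1$. Note that $\ln\ln n=O(m)$.

Let $\tau=k+\sum_lW_l-mk$, which is the benefit of $k$ users of type $1$. The optimum is at most $k$, so every optimal seed has a type.

Suppose that the greedy algorithm makes fewer than $mk$ picks, as otherwise its ratio is at least $m$. Then every type is always available.
An unused user of cost $1$ raises $f_\tau$ by at least $\min\{1,\tau-f(X)\}$, so no user of cost $n+1$ is ever picked.
Let $r_l$ be $W_l$ times the probability that the current set $X$ leaves $t_l$ inactive. Then
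$\tau-f(X)\geq r_1-2mk$. Since $W_1>2mk$, a set of at most $mk$ users of types $2,\dots,m$ is infeasible. Hence a user of type $1$ is eventually picked, and up to and including that step,
the gains of the other types are not truncated by $\tau$.

Let $s_i$ be the first step at which a user of type at most $i$ is picked. Fix $i<m$, let $z=y_{i+1}/k\leq1/4$, and compare the pick at step $s_i$ with a user of type $i+1$.
On the targets $t_1,\dots,t_i$ and their followers, the pick gains at most $\sum_{l\leq i}2y_lW_l/k\leq2zW_i$.
On $t_{i+1}$ and its followers, the user of type $i+1$ gains more than the pick, by at least $r_{i+1}(z/m)e^{-2z}\geq r_{i+1}z/(3m)$. On the later targets it gains at least as much as the pick.
The greedy rule therefore forces $r_{i+1}\leq6mW_i$ just before step $s_i$.

Consequently, the values $J_{ut_{i+1}}$ of the earlier picks sum to at least
\[
  \ln\frac{W_{i+1}}{6mW_i}=y_{i+1}-y_i-\ln(6m)\geq\frac{y_{i+1}}{4}.
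\]
Each pick contributes at most $2y_{i+1}/k$, and the picks before step $s_{i+1}$ contribute nothing. So $s_i-s_{i+1}\geq k/8$.
Summing over $i<m$ shows that the ratio is at least $(m-1)/8$.
\end{proof}

\section{Appendix}
For $R\subseteq V$ let $\kappa(R)=\one[R\cap Z=\emptyset]\,e^{-h(R)}$, the probability that $X(h)$ misses $R$. Then
\begin{equation}
\label{eq:F}
  F(h)=n-\sum_{v\in V}\E\,\kappa(R_v),\qquad
  \partial_uF(h)=\sum_{v\in V}\E\big[\kappa(R_v)\one[u\in R_v]\big].
\end{equation}

\subsection{Proofs of Lemmas \ref{lemma:basic} and \ref{lemma:round}}

\begin{proof}[Proof of Lemma \ref{lemma:basic}]
Part (a) follows from \eqref{eq:F} and
$\partial_u\partial_wF=-\sum_v\E[\kappa(R_v)\one[u,w\in R_v]]$.
The sum in (b) equals $\sum_v\E[\kappa(R_v)h(R_v)]$, and $te^{-t}\leq1$.
For (c), note that every $R$ satisfies
\[
  \kappa(R)-\one[R\cap(O\cup Z)=\emptyset]\leq\kappa(R)\,|R\cap O| .
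\]
Put $R=R_v$, take expectations, and sum over $v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:round}]
Let $\Phi$ be the multilinear extension of $Y\mapsto f(Z\cup Y)$ on $U$. Initially $\Phi(y)=F(h)$.
Its mixed second derivatives are nonpositive by submodularity, so it is convex along every segment used in the rounding.
Each move has mean zero and hence does not lower $\E\Phi(y)$. Each move also preserves $\sum_uy_uc(u)$ and makes one more coordinate integral.
Raising the last fractional coordinate to $1$ does not lower $\Phi$, and adds at most $\gamma$ to the cost.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:key}}
The following fact is used twice. Let $Y$ be a random set with $\E\kappa(Y)>0$, and let $\tilde\E$ be the expectation after its law is reweighted by $\kappa(Y)$.
By Jensen's inequality,
\begin{equation}
\label{eq:jensen}
  \tilde\E\,h(Y)\leq\ln\tilde\E\,e^{h(Y)}\leq-\ln\E\kappa(Y).
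\end{equation}

\begin{proof}[Proof of Lemma \ref{lemma:key}]
Fix a user $v$, and write
\[
  R=R_v,\qquad q=\E\kappa(R),\qquad g=\Pr[R\cap(O\cup Z)=\emptyset].
\]
By \eqref{eq:F}, the lemma is the sum over $v$ of the inequalities
\[
  q-g\leq\sum_{o\in O}\alpha_o\,\E\big[\kappa(R)\one[o\in R]\big]-\E\big[\kappa(R)\,h(R\setminus O)\big].
\]
This is trivial if $q=0$. Otherwise let $\nu$ be the law of the live arcs reweighted by $\kappa(R)/q$. It must be shown that
\begin{equation}
\label{eq:goal}
  \frac gq\ \geq\ 1+\E_\nu h(R\setminus O)-\sum_{o\in O}\alpha_o\,\nu(o\in R).
\end{equation}

Suppose first that $v\in O$. Then $g=0$ and $\nu(v\in R)=1$. The set $Y=R\setminus\{v\}$ is empty with probability at least $e^{-D(v)}$,
and $\kappa(R)=e^{-h_v}\kappa(Y)$. So \eqref{eq:jensen} gives $\E_\nu h(R\setminus O)\leq\E_\nu h(Y)\leq D(v)\leq\alpha_v-1$, and \eqref{eq:goal} holds.
From now on let $v\notin O$.

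\paragraph{Part One.}
The set $R$ is first cut at $O$. Let $K$ be the set of users with a live path to $v$ that contains no member of $O$.
Let $Q$ be the set of members of $O$ with a live arc into $K$. Let $R(Q)$ be the set of users with a live path to $Q$ in $G-K$, including $Q$ itself.
Every live arc that enters $K$ from outside starts in $O$. Hence $R$ is the disjoint union of $K$ and $R(Q)$.

The event that $K$ takes a given value depends only on the arcs that start outside $O$ and end in that set.
Conditionally on $K$, the arcs from $O$ into $K$ and the arcs of $G-K$ therefore keep their independent laws.
Fix a value of $K$ that has positive probability and is disjoint from $Z$, and define
\[
  J_o=\sum_{u\in K}J_{ou},\qquad J=\sum_{o\in O}J_o,\qquad z_o=(e^{J_o}-1)e^{-h_o}\leq e^{D(o)} .
\]
For each fixed $Q\subseteq O$ let $W(Q)=\E\,\kappa(R(Q)\setminus Q)$, where the expectation is over the arcs of $G-K$. Thus $W(\emptyset)=1$. Let
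\[
  \Xi=\sum_{Q\subseteq O}W(Q)\prod_{o\in Q}z_o\ \geq\ 1 .
\]
Since $\Pr[Q\mid K]=e^{-J}\prod_{o\in Q}(e^{J_o}-1)$ and $\kappa(R)=e^{-h(K)}e^{-h(Q)}\kappa(R(Q)\setminus Q)$,
\begin{equation}
\label{eq:laws}
  \nu(K)=\frac{\Pr[K]\,e^{-h(K)-J}\,\Xi}{q},\qquad
  \nu(Q\mid K)=\frac{W(Q)\prod_{o\in Q}z_o}{\Xi}.
\end{equation}
The set $R$ misses $O\cup Z$ exactly when $K$ misses $Z$ and $Q$ is empty. So $g=\sum_K\Pr[K]e^{-J}$, summed over the values of $K$ considered above, and
\begin{equation}
\label{eq:first}
  \frac gq=\E_\nu\Big[\frac{e^{h(K)}}{\Xi}\Big]\geq1+\E_\nu\big[h(K)-\ln\Xi\big].
\end{equation}
Let $\pi_o=\nu(o\in Q\mid K)$. It suffices to prove that, for each such $K$,
\begin{equation}
\label{eq:local}
  \ln\Xi+\E_\nu\big[h(R(Q)\setminus Q)\mid K\big]\leq\sum_{o\in O}\alpha_o\pi_o .
\end{equation}
Indeed, $h(R\setminus O)\leq h(K)+h(R(Q)\setminus Q)$ and $\E_\nu\pi_o\leq\nu(o\in R)$, so \eqref{eq:first} and \eqref{eq:local} imply \eqref{eq:goal}.

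\paragraph{Part Two.}
The left side of \eqref{eq:local} is next bounded by an entropy. Users with $z_o=0$ have $\pi_o=0$ and are omitted from the sums.
Let $H(Q)$ be the entropy of $Q$ under $\nu(\cdot\mid K)$, in natural logarithms. Taking logarithms and expectations in the second identity of \eqref{eq:laws} gives
\[
  \ln\Xi=H(Q)+\sum_o\pi_o\ln z_o+\E_\nu[\ln W(Q)\mid K].
\]
By \eqref{eq:jensen}, $\E_\nu[h(R(Q)\setminus Q)\mid K,Q]\leq-\ln W(Q)$. When the two are added, the terms in $W$ cancel. By subadditivity of entropy,
the left side of \eqref{eq:local} is therefore at most
\begin{equation}
\label{eq:entropy}
  \sum_o\Big(\pi_o\ln\frac{z_o}{\pi_o}-(1-\pi_o)\ln(1-\pi_o)\Big)
  \leq\sum_o\pi_o\Big(\ln\frac{z_o}{\pi_o}+1\Big).
\end{equation}

\paragraph{Part Three.}
It remains to bound $z_o/\pi_o$. Let $o\notin Q$, and let $R'$ be the set of users with a live path to $Q$ in $G-K-o$.
This set is contained in $R(Q)$ and is independent of the arcs entering $o$. With probability at least $e^{-D(o)}$, all arcs of $G-K$ entering $o$ are dead,
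and in that case $R(Q\cup\{o\})=R'\cup\{o\}$. Since $\kappa$ is nonincreasing under inclusion,
\[
  W(Q\cup\{o\})\geq e^{-D(o)}\,\E\,\kappa(R'\setminus Q)\geq e^{-D(o)}\,W(Q).
\]
By \eqref{eq:laws}, summing over all $Q$ that do not contain $o$ gives $\pi_o\geq z_oe^{-D(o)}(1-\pi_o)$. In particular $\pi_o>0$, and
\[
  \frac{z_o}{\pi_o}=z_o+\frac{z_o(1-\pi_o)}{\pi_o}\leq2e^{D(o)} .
\]
Hence \eqref{eq:entropy} is at most $\sum_o(D(o)+1+\ln2)\pi_o$, which is \eqref{eq:local}.
\end{proof}

\end{document}
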